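# The exact asymptotic regularity needed by a hybrid projection method for asymptotically quasi-φ-nonexpansive mappings in the intermediate sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing and Lv stated that a hybrid projection method converges strongly to a common solution of an equilibrium problem and finitely many fixed point problems. Their mappings are closed, asymptotically regular, and asymptotically quasi-φ-nonexpansive in the intermediate sense. We show that this statement fails in every infinite-dimensional space of their class, and we find the exact rate of asymptotic regularity that restores it under uniform convexity. Let $a_n\downarrow0$. In a uniformly convex and uniformly smooth space, the method converges for all such mappings with $\|T^{n+1}x-T^nx\|=O(a_n)$ on bounded sets if and only if the space is finite-dimensional or $\sum a_n<\infty$. For one mapping on a bounded convex subset of a Hilbert space, with no equilibrium constraint, constant weights and $a_n=n^{-1-\beta}$, the worst-case error has exact order $n^{-\min\{\beta/4,1/2\}}$. For quasi-nonexpansive mappings the exact order is $n^{-\min\{\beta/2,1/2\}}$.

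**Keywords:** asymptotic regularity; equilibrium problem; generalized projection; hybrid method; counterexample; rate of convergence

## 1 Introduction

Hybrid projection methods are a standard way to approximate, in norm, common solutions of equilibrium and fixed point problems. Their cheapest form uses two half-spaces at each step, and its analysis normally needs a demiclosedness property. Qing and Lv [1, Theorem 3.1] stated a convergence theorem for this form without demiclosedness. They evaluate the $n$th power of each mapping at step $n$, and they assume that the mappings are closed and asymptotically regular.

Our purpose is to determine how much asymptotic regularity can achieve in this role. The theorem of [1] is false as stated. It remains false, in every infinite-dimensional space that it covers, if asymptotic regularity is required at any prescribed nonincreasing, nonsummable rate, such as $1/(n\log n)$. In uniformly convex and uniformly smooth spaces, every summable rate makes it true. For one mapping in a Hilbert space and polynomial summable rates, we also find the exact worst-case order of convergence.

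Section 2 collects definitions, discusses earlier work, and proves a lemma that builds mappings with prescribed powers. Section 3 contains the counterexample, the convergence theorem, and the sharp estimates in Hilbert spaces.

## 2 Preliminaries

Throughout, $E$ is a real Banach space of the class considered in [1]: uniformly smooth, strictly convex, and with the Kadec-Klee property. The last condition means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Such a space is reflexive, and $E^*$ is smooth and uniformly convex. The normalized duality mapping $J:E\to E^*$ is a homeomorphism for the norm topologies, and it is uniformly continuous on bounded sets. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then
$$\phi(x,y)\ge(\|x\|-\|y\|)^2, \tag{2.1}$$
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle . \tag{2.2}$$
In a Hilbert space, $\phi(x,y)=\|x-y\|^2$.

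Let $C\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. We consider bifunctions $f:C\times C\to\mathbb R$ satisfying the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(f)=\{p\in C:f(p,y)\ge0\ \forall y\in C\}$. The problem in [1] has an additional term $\langle Ax,y-x\rangle$ with $A$ inverse-strongly monotone. Adding this term preserves (A1)-(A4), so we absorb it into $f$.

Let $T:C\to C$ have a nonempty fixed point set $F(T)$. We call $T$

- *closed* if its graph is closed in norm;
- *quasi-φ-nonexpansive* if $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in C$;
- *asymptotically quasi-φ-nonexpansive in the intermediate sense* if
$$\xi_n(T):=\sup_{q\in F(T),\,x\in C}\big(\phi(q,T^nx)-\phi(q,x)\big)\to0;$$
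- *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$.

A *rate* is a positive nonincreasing sequence $\{a_n\}_{n\ge1}$ with limit $0$. We say that $T$ *has rate* $\{a_n\}$ if
$$\sup_{x\in K}\|T^{n+1}x-T^nx\|=O(a_n)\quad\text{for each bounded }K\subset C .$$
Monotonicity is natural here, since for $K=C$ the left side is nonincreasing in $n$.

**Lemma 2.1** [2] *For $x\in E$ and $z\in C$, we have $z=\Pi_Cx$ if and only if $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in C$. Moreover, $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$ for all $y\in C$.*

**Lemma 2.2** [3] *In a smooth, uniformly convex space, if $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

Applying Lemma 2.2 in $E^*$ and using the continuity of $J^{-1}$, we get, in every space of our class,
$$\phi(q,y_n)\to0\ \Longrightarrow\ y_n\to q. \tag{2.3}$$

**Lemma 2.3** [4] *Assume (A1)-(A4). For $r>0$ and $x\in E$ there is exactly one $u=K_rx\in C$ with*
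$$f(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\quad\forall y\in C .$$
*The set $EP(f)$ is closed and convex, and $\phi(q,K_rx)+\phi(K_rx,x)\le\phi(q,x)$ for $q\in EP(f)$.*

Given $T_1,\dots,T_N$ and $x_0\in C$, the method of [1] is
$$
\begin{cases}
y_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_i^nx_n\big),\qquad u_n=K_{r_n}y_n,\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+N\xi_n\},\\
W_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{H_n\cap W_n}x_0 .
\end{cases}\tag{2.4}
$$
Here $\xi_n$ is the supremum of $\phi(q,T_i^nx)-\phi(q,x)$ over all $i$, all $x\in C$ and all common fixed points $q$. The solution set is $\Omega=\bigcap_iF(T_i)\cap EP(f)$.

We call the parameters *admissible* if the weights are nonnegative with sum $1$, $\inf_n\alpha_{n,i}>0$ for $1\le i\le N$, and $\inf_nr_n>0$. All parameters allowed in [1] are admissible. We write $\alpha_n=1-\alpha_{n,0}$.

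**Remark 2.4** The use of two half-spaces goes back to Haugazeau [5]. The convergence proofs in [4, 6, 7], and in the recent stochastic version [8], rest on a hypothesis that puts weak cluster points in the solution set. Closedness is known to suffice when all earlier half-spaces are kept; see Su, Wang and Shang [9], Bauschke, Chen and Wang [10], and, for the intermediate sense, Qin and Wang [11]. It is asserted in [9] that the method of [7] cannot be used for quasi-φ-nonexpansive mappings. We know of no published counterexample for (2.4).

**Remark 2.5** Having a summable rate amounts to the condition of Aoyama, Kimura, Takahashi and Toyoda [12] for the sequence $\{T^n\}$. Our proof that it suffices follows the standard argument of [4, 7]. The main contributions are its necessity and the lower bounds.

The idea of prescribing an orbit first and extending it to a mapping afterwards is familiar from Genel and Lindenstrauss [13]. Here the extension must control all powers of the mapping at all points. We achieve this by sending the whole space, in one step, into the fixed point set together with a family of segments.

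**Lemma 2.6** *Let $F\subset E$ be nonempty, compact and convex, and assume that $F$ is a singleton or that $E$ is a Hilbert space. Let $P$ be the metric projection onto $F$, and let $\{a_n\}$ be a rate. Let $\{x_n\}_{n\ge1}\subset E\setminus F$ and $\{v_n\}_{n\ge1}\subset E$ be bounded, and put $I_n=[Pv_n,v_n]\setminus F$. Assume that*

(a) *$\phi(q,v_n)<\phi(q,x_n)$ for all $q\in F$ and all $n$;*

(b) *the sets $\{x_1\},I_1,\{x_2\},I_2,\dots$ are pairwise disjoint and form a locally finite family in $E\setminus F$;*

(c) *$\operatorname{dist}(v_n,F)<\sum_{k\ge n}a_k$ for all $n$.*

*Then there is a continuous quasi-φ-nonexpansive $T:E\to E$ with bounded range such that $F(T)=F$ and*
$$T^nx_n=v_n,\qquad \sup_{x\in E}\|T^{n+1}x-T^nx\|\le a_n\qquad(n\ge1).$$
*Every orbit of $T$ reaches $F$ after finitely many steps.*

*Proof* The sets in (b) are closed in the metric space $E\setminus F$. Since metric spaces are collectionwise normal, there are open sets $U_n\ni x_n$ and $V_n\supset I_n$ in $E\setminus F$ such that each point of $E\setminus F$ has a neighborhood meeting at most one of them. Put $q_n=Pv_n$.

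Fix $n$ with $v_n\notin F$. Let $\ell=\|v_n-q_n\|$ and $\gamma_n(s)=q_n+s(v_n-q_n)/\ell$. For each $q\in F$,
$$s\mapsto\phi(q,\gamma_n(s))\ \text{ is strictly increasing on }[0,\infty). \tag{2.5}$$
In a Hilbert space this follows from $\langle q_n-q,v_n-q_n\rangle\ge0$. If $F=\{q\}$, take $z=\gamma_n(s)$ and $y=\gamma_n(s')$ with $s<s'$. Then $q-z$ is a nonnegative multiple of $z-y$, so (2.2) and the monotonicity of $J$ give $\phi(q,y)>\phi(q,z)$.

By (c), we can choose numbers, depending on $n$,
$$s_1>\dots>s_n=\ell>\dots>s_r=0,\qquad s_k-s_{k+1}\le a_k .$$
Take $s_1\le\ell+1$ so close to $\ell$ that $I_n':=\gamma_n((0,s_1])\subset V_n$ and $\phi(q,\gamma_n(s_1))<\phi(q,x_n)$ for all $q\in F$. This is possible by (a) and the compactness of $F$.

Let $s(\tau)$, $\tau\ge1$, be the piecewise affine function with $s(k)=s_k$ for $k\le r$ and $s(\tau)=0$ for $\tau\ge r$. Since the rate is nonincreasing,
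$$0\le s(\tau)-s(\tau+1)\le a_k\quad\text{whenever }\tau\ge k. \tag{2.6}$$
Define a continuous function $h$ on $[0,\infty)$ by $h(s(\tau))=s(\tau+1)$ for $1\le\tau\le r$, and by $h=s_2$ on $[s_1,\infty)$. Then $h(s)<s$ for $s>0$. Put $b(x)=s_1$ on $U_n$ and $b(x)=h(\|x-q_n\|)$ on $V_n$.

If $v_n\in F$, put instead $\gamma_n\equiv v_n$, $V_n=I_n'=\emptyset$, and $b=0$ on $U_n$.

In both cases the condition
$$\phi\big(q,\gamma_n(b(x))\big)<\phi(q,x)\quad\forall q\in F \tag{2.7}$$
holds at $x=x_n$ and on $I_n'$. It is open in $x$, because $F$ is compact. After shrinking $U_n$ and $V_n$, we may assume that it holds on $U_n\cup V_n$.

Choose a continuous $\chi:E\setminus F\to[0,1]$ that equals $1$ on the relatively closed set $\bigcup_n(\{x_n\}\cup I_n')$ and vanishes outside $\bigcup_n(U_n\cup V_n)$. For $x\in U_n\cup V_n$, set
$$Tx=\begin{cases}\gamma_n\big((2\chi(x)-1)b(x)\big),&\chi(x)\ge\frac12,\\ 2\chi(x)q_n+(1-2\chi(x))Px,&\chi(x)\le\frac12 .\end{cases}$$
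At all other points set $Tx=Px$. The formulas agree when $\chi=\frac12$, and the second gives $Px$ when $\chi=0$. Hence $T$ is continuous on $E\setminus F$.

Let $q\in F$. Under the first formula, (2.5) and (2.7) give $\phi(q,Tx)<\phi(q,x)$. In the other cases $Tx\in F$ and $\phi(q,Tx)\le\phi(q,x)$. This is trivial for a singleton. In a Hilbert space it holds because both $q_n$ and $Px$ lie in the ball of center $q$ and radius $\|x-q\|$. Thus $F(T)=F$ and $T$ is quasi-φ-nonexpansive. Continuity at points of $F$ now follows from (2.3).

The range of $T$ lies in the bounded set $F\cup\bigcup_nI_n'$. If $Tx\notin F$, then $Tx=\gamma_n(s(\tau))$ for some $n$ and some $\tau\ge1$, and hence
$$T^kx=\gamma_n(s(\tau+k-1))\qquad(k\ge1).$$
This orbit reaches $F$, and (2.6) gives $\|T^{k+1}x-T^kx\|\le a_k$. Finally, if $v_n\notin F$, then $Tx_n=\gamma_n(s_1)$ and $T^nx_n=\gamma_n(s_n)=v_n$. If $v_n\in F$, then $Tx_n=v_n$ is fixed. ∎

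**Remark 2.7** In our examples $f=0$, $x_0=0$ and $T_1=\dots=T_N=T$. Since $T^0$ is the identity, $x_1=0$. Further, $x_{n+1}$ is the point of least norm in $H_n\cap W_n$, and $u_n=y_n$ whenever $y_n\in C$. We construct the examples with $C=E$. The iterates do not change if $C$ is then replaced by a closed ball containing $T(E)$ and all $x_n$ and $y_n$.

## 3 Main results

**Theorem 3.1** *Let $E$ be an infinite-dimensional, uniformly smooth and strictly convex Banach space with the Kadec-Klee property. Let $\{a_n\}$ be a rate with $\sum a_n=\infty$, and fix any $N$ and any admissible parameters. Then there are a closed ball $C\ni0$ and a continuous quasi-φ-nonexpansive mapping $T:C\to C$ with the following properties.*

(i) *$T$ has exactly one fixed point $p$, and every orbit of $T$ reaches $p$ after finitely many steps.*

(ii) *$\|T^{n+1}x-T^nx\|\le a_n$ for all $x\in C$ and $n\ge1$.*

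(iii) *The sequence (2.4) with $T_i=T$, $f=0$ and $x_0=0$ has no strongly convergent subsequence, and no subsequence converges weakly to $p$.*

*Proof* **Step 1. A noncompact outward spiral.** Fix a unit vector $e$. Choose unit vectors $d_k$ with $\operatorname{dist}(d_k,E_{k-1})=1$, where $E_k=\operatorname{span}\{e,d_1,\dots,d_k\}$. Let $\Gamma_k$ be the radial projection of the segment $[e+d_k/8,\,e+d_{k+1}/8]$ onto the unit sphere. For $0\le s\le1$,
$$\operatorname{dist}\big((1-s)d_k+sd_{k+1},E_{k-1}\big)\ge\max\{s,1-2s\}\ge\tfrac13 .$$
Hence each $w\in\Gamma_k$ satisfies
$$w\in E_{k+1},\qquad \operatorname{dist}(w,E_{k-1})\ge\tfrac1{27},\qquad\|w-e\|\le\tfrac14. \tag{3.1}$$

For unit vectors $w,w'$ we have
$$0\le1-\langle w',Jw\rangle\le\langle w'-w,Jw'-Jw\rangle\le\|w'-w\|\,\|Jw'-Jw\| .$$
Each $\Gamma_k$ has finite length, and $J$ is uniformly continuous on it. We can therefore subdivide each arc into finitely many pieces so that the successive division points $w_2,w_3,\dots$ along $\Gamma_1,\Gamma_2,\dots$ satisfy $\sum_{n\ge2}(1-\langle w_{n+1},Jw_n\rangle)\le\frac14$. Put
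$$\lambda_2=1,\qquad\lambda_{n+1}=\frac{\lambda_n}{\langle w_{n+1},Jw_n\rangle-2^{-n-1}} .$$
Then $1\le\lambda_n\le2$. By (3.1), the sequence $x_n=\lambda_nw_n$ has no convergent subsequence. It also satisfies
$$\|x_n\|<3,\qquad\langle e,Jx_n\rangle>\tfrac12,\qquad\langle x_{n+1}-x_n,Jx_n\rangle>0\qquad(n\ge2). \tag{3.2}$$
By continuity, there are open balls $B_n$ about $\lambda_nw_n$, with radii tending to $0$, such that every choice of $x_n\in B_n$ has these same properties. We make the choice in Step 3. Put $x_0=x_1=0$, and note that $\|x_{n+1}\|>\|x_n\|$ for $n\ge1$.

**Step 2. Values of $T^nx_n$ that produce the spiral.** For $n\ge1$, consider the differentiable convex function
$$\psi(\tau)=\|Jx_n+\tau Jx_{n+1}\|^2-\|x_n\|^2-2\tau\|x_{n+1}\|^2 .$$
Its derivative is
$$\psi'(\tau)=2\big\langle J^{-1}(Jx_n+\tau Jx_{n+1})-x_{n+1},\,Jx_{n+1}\big\rangle .$$
We have $\psi(0)=0$, $\psi'(0)<0$ and $\psi(4)\ge8\|x_{n+1}\|(\|x_{n+1}\|-\|x_n\|)>0$. So $\psi$ has a unique positive zero $\tau_n<4$, and $\psi'>0$ on $[\tau_n,\infty)$. Define
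$$\theta_n=\tau_n/\alpha_n,\qquad v_n=J^{-1}(Jx_n+\theta_nJx_{n+1}).$$

Suppose that $T^nx_n=v_n$ and $\xi_n=0$. Then $Jy_n=Jx_n+\tau_nJx_{n+1}$, and $\psi(\tau_n)=0$ gives
$$\phi(z,y_n)-\phi(z,x_n)=-2\tau_n\langle z-x_{n+1},Jx_{n+1}\rangle . \tag{3.3}$$
Thus $x_{n+1}$ is the point of least norm in $H_n$. It lies in $W_n$, by (3.2) for $n\ge2$ and trivially for $n=1$. So (2.4) moves from $x_n$ to $x_{n+1}$.

Let $\underline\alpha=\inf_n\alpha_n$, fix $L>18+36/\underline\alpha$, and put $p=Le$. By (3.2),
$$\phi(p,v_n)-\phi(p,x_n)\le\theta_n(18+9\theta_n-L)<0. \tag{3.4}$$
Also $\|v_n\|\le3+12/\underline\alpha<L$. Both $z=p$ and $z=v_n$ satisfy $\langle z-x_{n+1},Jx_{n+1}\rangle>0$, the latter because $\psi'(\theta_n)>0$. Therefore
$$x_{n+1}\notin[p,v_n]. \tag{3.5}$$

**Step 3. General position.** We choose the points inductively. Suppose that $x_1,\dots,x_n$, and hence $v_1,\dots,v_{n-1}$, are known. Let $\Lambda_n$ be the union of the lines joining $p$ to these points. The set
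$$\Lambda_n\cup J^{-1}\{t(Jz-Jx_n):t\in\mathbb R,\ z\in\Lambda_n\}$$
is σ-compact. Since $\dim E=\infty$, Baire's theorem lets us choose $x_{n+1}\in B_{n+1}$ outside it. Then $x_{n+1}\notin\Lambda_n$ and $v_n\notin\Lambda_n$. Together with (3.5), this shows that the points $x_k$ and the segments $I_n=(p,v_n]$, for $k,n\ge1$, are pairwise disjoint.

**Step 4. Local finiteness.** Let $y_n=J^{-1}(Jx_n+\tau_nJx_{n+1})$. The norms $\|x_n\|$ increase to a positive limit. By (3.3) and (3.2),
$$\phi(x_{n+1},y_n)=\phi(x_{n+1},x_n)\le\|x_{n+1}\|^2-\|x_n\|^2\to0 .$$
By (2.1), $\|y_n\|$ has the same limit as $\|x_n\|$. Since
$$\|x_{n+1}\|\,\|y_n\|\ge\langle x_{n+1},Jy_n\rangle\ge\|x_n\|^2+\tau_n\|x_{n+1}\|^2,$$
we get $\tau_n\to0$. Hence $Jv_n-Jx_n\to0$. As $J$ is a homeomorphism, $\{v_n\}$ has no convergent subsequence.

If points $p+s_j(v_{n_j}-p)$, with $0<s_j\le1$ and $n_j\to\infty$, converged to a point other than $p$, then the $s_j$ would stay away from $0$. A subsequence of $\{v_{n_j}\}$ would then converge, which is impossible. Since $\{x_n\}$ has no convergent subsequence either, condition (b) of Lemma 2.6 holds for $F=\{p\}$.

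Condition (a) is (3.4), and (c) holds because $\sum a_n=\infty$. Lemma 2.6 and Remark 2.7 provide $T$ and $C$ satisfying (i) and (ii), with $\xi_n=0$ and $T^nx_n=v_n$. By Step 2, the method generates $\{x_n\}$. This sequence has no convergent subsequence, and its weak cluster points have norm at most $3<\|p\|$. ∎

**Remark 3.2** With the parameters allowed in [1], this example satisfies all hypotheses of Theorem 3.1 and Corollary 3.3 of [1]. When $E$ is a Hilbert space, it also satisfies those of Corollary 3.5. The faulty step in [1] is the claim that a weak cluster point of $\{x_n\}$ belongs to every $W_n$. The sets $W_n$ are not nested, so this does not follow from their being closed and convex.

**Theorem 3.3** *Let $E$ be uniformly convex and uniformly smooth, and let $f$ satisfy (A1)-(A4). Let $T_1,\dots,T_N:C\to C$ be closed and asymptotically quasi-φ-nonexpansive in the intermediate sense, with rate $\{a_n\}$. Assume that $\Omega\ne\emptyset$ and that the parameters are admissible. If $\sum a_n<\infty$ or $\dim E<\infty$, then (2.4) converges strongly to $\Pi_\Omega x_0$.*

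*Proof* Each $F(T_i)$ is closed because $T_i$ is closed. Let $q$ be a convex combination of two of its points. The function $z\mapsto\phi(z,T_i^nq)-\phi(z,q)$ is affine, so $\phi(q,T_i^nq)\le\xi_n(T_i)\to0$. Hence $T_i^nq\to q$, and closedness gives $T_iq=q$. So $F(T_i)$ and $\Omega$ are closed and convex. Put $p=\Pi_\Omega x_0$.

Write $v_{n,0}=x_n$ and $v_{n,i}=T_i^nx_n$. Direct expansion gives
$$\phi(q,y_n)+\sum_{i=0}^N\alpha_{n,i}\phi(y_n,v_{n,i})=\sum_{i=0}^N\alpha_{n,i}\phi(q,v_{n,i}).$$
For $q\in\Omega$, Lemma 2.3 therefore yields
$$\phi(q,u_n)+\phi(u_n,y_n)+\sum_{i=0}^N\alpha_{n,i}\phi(y_n,v_{n,i})\le\phi(q,x_n)+\xi_n. \tag{3.6}$$
Thus $\Omega\subset H_n$. By induction and Lemma 2.1, $\Omega\subset W_n$, so the method is well defined. Since $x_n=\Pi_{W_n}x_0$,
$$\phi(p,x_n)\le\phi(p,x_0)-\phi(x_n,x_0),\qquad\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_0)-\phi(x_n,x_0). \tag{3.7}$$
So $\{x_n\}$ is bounded, $\phi(x_n,x_0)$ increases to a finite limit, and $\phi(x_{n+1},x_n)\to0$. As $x_{n+1}\in H_n$ and $\xi_n\to0$, also $\phi(x_{n+1},u_n)\to0$. Lemma 2.2 gives $x_n-u_n\to0$, and hence $\phi(p,x_n)-\phi(p,u_n)\to0$. Now (3.6) and Lemma 2.2 imply
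$$u_n-y_n\to0,\qquad x_n-T_i^nx_n\to0\quad(1\le i\le N).$$

Let $\bar x$ be a weak cluster point of $\{x_n\}$. Suppose first that $\sum a_n<\infty$. Then every orbit of $T_i$ is Cauchy, and its limit is a fixed point by closedness. Consequently
$$\operatorname{dist}(T_i^nx_n,F(T_i))=O\Big(\sum_{k\ge n}a_k\Big)\to0 . \tag{3.8}$$
The distance to a closed convex set is weakly lower semicontinuous, so $\bar x\in F(T_i)$. If instead $\dim E<\infty$, then $T_i^nx_n$ and $T_i^{n+1}x_n$ both tend to $\bar x$ along a subsequence, and closedness again gives $\bar x\in F(T_i)$.

For $y\in C$, (A2) gives $f(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\to0$. By (A4), $f(y,\bar x)\le0$. Apply this to $z_t=ty+(1-t)\bar x$. By (A1) and (A4), $0=f(z_t,z_t)\le tf(z_t,y)$, and (A3) gives $f(\bar x,y)\ge0$.

Hence $\bar x\in\Omega$, and $\phi(p,x_0)\le\phi(\bar x,x_0)\le\lim\phi(x_n,x_0)$. By (3.7), $\phi(p,x_n)\to0$, so $x_n\to p$. ∎

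Theorems 3.1 and 3.3 together give the exact criterion.

**Corollary 3.4** *Let $E$ be uniformly convex and uniformly smooth, for instance $L^p$ with $1<p<\infty$, and let $\{a_n\}$ be a rate. The following are equivalent.*

(i) *With admissible parameters, (2.4) converges strongly to $\Pi_\Omega x_0$ for every $C$, every $x_0\in C$, every $f$ satisfying (A1)-(A4), and every finite family of closed asymptotically quasi-φ-nonexpansive mappings in the intermediate sense with rate $\{a_n\}$ and $\Omega\ne\emptyset$.*

(ii) *Either $\dim E<\infty$ or $\sum a_n<\infty$.*

We do not decide whether uniform convexity can be weakened to the assumptions of [1] in the implication (ii)⇒(i).

We turn to Hilbert spaces, where the effect of a summable rate can be measured exactly.

**Theorem 3.5** *Let $C$ be a bounded closed convex subset of a Hilbert space, and let $\beta>0$. Let $T:C\to C$ be closed and asymptotically quasi-φ-nonexpansive in the intermediate sense, with rate $\{n^{-1-\beta}\}$. Consider (2.4) with $N=1$, $f=0$ and admissible parameters, and let $p$ be the point of $F(T)$ nearest to $x_0$. Then*
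$$\|x_n-p\|=O\big(n^{-\min\{\beta/4,\,1/2\}}\big). \tag{3.9}$$
*If $T$ is quasi-nonexpansive, then*
$$\|x_n-p\|=O\big(n^{-\min\{\beta/2,\,1/2\}}\big). \tag{3.10}$$

*Proof* As before, $Qx=\lim_nT^nx$ exists and lies in $F(T)$, and $t_n:=\sup_{x\in C}\|T^nx-Qx\|=O(n^{-\beta})$. Since $\xi_n\to0$, we have $\|Qx-q\|\le\|x-q\|$ for $q\in F(T)$. It follows that $\xi_n\le2t_n\operatorname{diam}C$. So $\varepsilon_n:=t_n+\sqrt{\xi_n}$ is $O(n^{-\beta/2})$. If $T$ is quasi-nonexpansive, then $\xi_n=0$ and $\varepsilon_n=O(n^{-\beta})$.

Put $d=\|p-x_0\|$ and $g_n=d^2-\|x_n-x_0\|^2$. By (3.7), $\|x_n-p\|^2\le g_n$ and $\|x_{n+1}-x_n\|^2\le g_n-g_{n+1}$. Since $x_{n+1}\in H_n$,
$$\alpha_n\|x_n-T^nx_n\|=\|x_n-u_n\|\le2\|x_{n+1}-x_n\|+\sqrt{\xi_n}.$$
Moreover,
$$g_n\le2d\,(d-\|x_n-x_0\|)\le2d\operatorname{dist}(x_n,F(T))\le2d\,(\|x_n-T^nx_n\|+t_n).$$
Hence there is a constant $M>0$ with
$$g_n\le M\big(\sqrt{g_n-g_{n+1}}+\varepsilon_n\big).$$

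Suppose that $g_{2n}>2M\max_{n\le k<2n}\varepsilon_k$. For $n\le k<2n$ we then have $g_k-g_{k+1}\ge g_k^2/(4M^2)$, so $1/g_{k+1}-1/g_k\ge1/(4M^2)$. Summing gives $g_{2n}\le4M^2/n$. In all cases, therefore,
$$g_{2n}\le\frac{4M^2}{n}+2M\max_{n\le k<2n}\varepsilon_k .$$
As $\{g_n\}$ is nonincreasing, (3.9) and (3.10) follow. ∎

**Theorem 3.6** *Both estimates of Theorem 3.5 are attained in $\ell^2$, for every $\beta>0$ and every constant weight $\alpha_n\equiv\alpha\in(0,1]$. More precisely, for each of (3.9) and (3.10) there are $C$, $x_0$ and a continuous $T$ satisfying the corresponding hypotheses such that $\|x_n-p\|$ is bounded below, for all large $n$, by a positive multiple of the stated power of $n$.*

*Proof* Put $\kappa=1/\alpha-1/4\ge3/4$ and $\delta_n=cn^{-\sigma}$. We construct examples with $\|x_n-p\|\ge\frac13\sqrt{\delta_n}$ for large $n$ in the following three cases.

| Case | Range of $\beta$ | $\sigma$ | $c$ | $\xi_n$ |
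|---|---|---|---|---|
| I | $0<\beta<1$ | $\beta$ | $1$ | $0$ |
| II | $\beta>0$ | $1$ | $272\kappa/225$ | $0$ |
| III | $0<\beta<2$ | $\beta/2$ | $1$ | given in Step 1 |

Cases I and II settle (3.10). Cases II and III settle (3.9).

**Step 1. The numbers $\xi_n$ in Case III.** Define $S:[-2,2]\to[-2,2]$ by $Sx=|x|$ for $|x|\le1$ and
$$S(1+\tau^{-\beta})=1+(\tau+1)^{-\beta},\qquad S(-1-\tau^{-2\beta})=1+\tau^{-\beta}\qquad(\tau\ge1).$$
This mapping is continuous, $F(S)=[0,1]$, and $|S^{n+1}x-S^nx|\le\beta n^{-1-\beta}$ for $n\ge1$. The difference $|S^nx-q|^2-|x-q|^2$, $q\in[0,1]$, can be positive only when $x<-1$, and it is then largest at $q=0$. Hence
$$\xi_n(S)=\sup_{\tau\ge1}\Big[\big(1+(\tau+n-1)^{-\beta}\big)^2-\big(1+\tau^{-2\beta}\big)^2\Big]\le2n^{-\beta}+n^{-2\beta}.$$
Taking $\tau=n^{3/4}$ shows that $\xi_n(S)\sim2n^{-\beta}$.

Let $\tilde Sx=\epsilon S(x/\epsilon)$ on $[-2\epsilon,2\epsilon]$, where $\epsilon=5\alpha/\sqrt{32}$. In Case III we take $\xi_n=\xi_n(\tilde S)=\epsilon^2\xi_n(S)$. Then
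$$\sqrt{\xi_n}\sim\tfrac54\alpha\delta_n,\qquad\sqrt{\xi_n}\le\tfrac85\alpha\delta_n\quad(n\ge1). \tag{3.11}$$

In all three cases, if $T^nx_n=v_n=x_n+G_n$, then
$$H_n=\{z:2\alpha\langle z-x_n,G_n\rangle\ge\alpha^2\|G_n\|^2-\xi_n\}. \tag{3.12}$$
Condition (a) of Lemma 2.6 becomes
$$\langle q-x_n,G_n\rangle>\tfrac12\|G_n\|^2\quad\forall q\in F. \tag{3.13}$$

**Step 2. The iterates with large index.** Let $e,e',e_1,e_2,\dots$ be an orthonormal basis. The integer $m$ will be taken large enough for all the estimates below. For $n\ge m$, put
$$\eta_n=\tfrac13\sqrt{\delta_n},\qquad\zeta_n=\big[(\delta_n-\delta_{n+1})(1-\delta_n)-\eta_n(\eta_n-\eta_{n+1})\big]^{1/2},$$
$$x_n=(1-\delta_n)e+\eta_ne'+\zeta_ne_n,\qquad\Delta_n=x_{n+1}-x_n .$$
The expression in brackets is asymptotic to $\frac{17}{18}\sigma\delta_n/n$, so it is positive and summable. The definition of $\zeta_n$ gives $\langle\Delta_n,x_n\rangle=0$. Thus $\|x_n\|$ increases to $1$, and $\|\Delta_n\|^2\sim\frac{17}9\sigma\delta_n/n$. The fixed point set will be the compact box
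$$F=\Big\{he+h'e'+\sum_{k\ge m}h_ke_k:\ 1\le h\le2,\ 0\le h'\le1,\ 0\le h_k\le\zeta_k\Big\}.$$
Its point of least norm is $p=e$, and $\|x_n-p\|\ge\eta_n$.

Define $\rho_n>0$ and $G_n$ by
$$\rho_n^2\|x_n\|^2=\kappa\|\Delta_n\|^2+\xi_n/\alpha^2,\qquad G_n=\rho_nx_n+\tfrac12\Delta_n .$$
By the choice of $c$ and by (3.11),
$$\rho_n/\delta_n\to0\ \text{ in Case I},\qquad\rho_n/\delta_n\to\tfrac54\ \text{ in Cases II and III}. \tag{3.14}$$
Also $n\rho_n\to\infty$ in Cases I and III, and $n\rho_n\to\frac54c>1$ in Case II. So we may assume that $1/n\le\rho_n\le\frac12$ for $n\ge m$.

The equation for $\rho_n$ says that $x_{n+1}$ lies on the boundary of the half-space (3.12). It also lies on the boundary of $W_n=\{z:\langle z-x_n,x_n\rangle\ge0\}$. Moreover,
$$x_{n+1}=2G_n+(1-2\rho_n)x_n$$
is a nonnegative combination of the two inward normals. Hence $x_{n+1}$ is the point of least norm in $H_n\cap W_n$.

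We check (3.13) coordinate by coordinate. The $e$-coordinate of $G_n$ is at least $\rho_n(1-\delta_n)$. Its $e'$-coordinate lies in $[0,\rho_n\eta_n]$, because $\eta_n-\eta_{n+1}\le\eta_n/(2n)$. Its $e_n$-coordinate is nonpositive and its $e_{n+1}$-coordinate is positive. By the definition of $F$, these last two coordinates contribute nonnegative terms to $\langle q-x_n,G_n\rangle$. Therefore
$$\langle q-x_n,G_n\rangle\ge\rho_n\delta_n(1-\delta_n)-\rho_n\eta_n^2=\rho_n\delta_n\big(\tfrac89-\delta_n\big).$$
On the other hand,
$$\tfrac12\|G_n\|^2\le\tfrac12\rho_n^2\Big(1+\frac1{4\kappa}\Big)\le\tfrac23\rho_n^2 .$$
Since $\frac23\cdot\frac54<\frac89$, (3.14) gives (3.13) for $n\ge m$.

The point $v_n=(\frac12+\rho_n)x_n+\frac12x_{n+1}$ has $e$-coordinate $1+\rho_n-\delta_n+o(\delta_n)$. Its other coordinates satisfy the inequalities defining $F$. So, for $n\ge m$,
$$\operatorname{dist}(v_n,F)\le\delta_n=n^{-\beta}\ \text{ in Case I},\qquad v_n\in F\ \text{ in Cases II and III}. \tag{3.15}$$

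**Step 3. The first $m$ iterates.** We pass from $x_1=0$ to $x_m$ along a segment. Put $R=\|x_m\|$ and $L=(1-\delta_m)/R^2$. Then $\langle q,x_m\rangle\ge LR^2$ for $q\in F$, and
$$L=1+\big(\tfrac89+o(1)\big)\delta_m\qquad(m\to\infty).$$
Given $0=\omega_1<\dots<\omega_m=1$, define, for $1\le n<m$,
$$x_n=\omega_nx_m,\qquad G_n=\mu_nx_m,\qquad\alpha\mu_n=(\omega_{n+1}-\omega_n)+\sqrt{(\omega_{n+1}-\omega_n)^2+\xi_n/R^2}.$$
The half-space (3.12) is then $\{z:\langle z-x_{n+1},x_m\rangle\ge0\}$. Its point of least norm is $x_{n+1}$, which lies in $W_n$. Condition (3.13) holds provided that
$$\mu_n/2<L-\omega_n. \tag{3.16}$$

Take first $\omega_n=L(1-b^{n-1})$, where $b^{m-1}=(L-1)/L$. Then $b\to1$ as $m\to\infty$, and
$$\frac{\mu_n}2\le\frac{1-b}\alpha(L-\omega_n)+\frac{\sqrt{\xi_n}}{2\alpha R}.$$
This proves (3.16) in Cases I and II.

In Case III, the inequality $Lb^{n-1}\ge\frac56\delta_n$ holds at $n=1$ and at $n=m$. It therefore holds in between, since the logarithm of the left side is affine in $n$ and that of the right side is convex. By (3.11),
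$$\frac{\mu_n}{2}\le\Big(\frac{1-b}\alpha+\frac{24}{25R}\Big)(L-\omega_n),$$
which gives (3.16) for large $m$.

Now fix $m$. The inequalities (3.16) survive small changes of $\omega_2,\dots,\omega_{m-1}$. We use this freedom to make all the numbers $\omega_k$ and $\omega_n':=\omega_n+\mu_n$ distinct. We always have $\omega_n'>\omega_{n+1}$. Also, $\mu_n$ has derivative greater than $1$ as a function of $\omega_{n+1}-\omega_n$. So, for $n\le m-2$, increasing $\omega_{n+1}$ increases $\omega_n'$, decreases $\omega_{n+1}'$, and leaves $\omega_k$ and $\omega_k'$ unchanged for $k\ge n+2$. Each possible coincidence therefore occurs only on a set of measure zero, and we avoid all of them.

**Step 4. The mapping.** The projection onto $F$ acts coordinatewise. For $n<m$, (3.16) gives $\omega_n'\eta_m<2L\eta_m\le1$. So the $e'$-coordinate equals $\omega_n'\eta_m$ throughout $I_n$, and the $e_k$-coordinates with $k>m$ vanish there. Hence these segments are disjoint from one another and from all the points $x_k$.

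For $n\ge m$, a point of $I_n$ has a nonzero $e_k$-coordinate exactly when $k\in\{n,n+1\}$. This separates $I_n$ from all the other sets. The points $x_n$ are distinct and lie outside $F$. Since $x_n\to p$ and $v_n\to p$, the family is locally finite outside $F$. Thus condition (b) of Lemma 2.6 holds.

Condition (a) is (3.13). By (3.15), condition (c) holds with $a_k=Mk^{-1-\beta}$ for a large constant $M$. Lemma 2.6 and Remark 2.7 give a continuous quasi-nonexpansive self-mapping $T$ of a ball $B$, with rate $\{n^{-1-\beta}\}$, such that $F(T)=F$ and $T^nx_n=v_n$. In Cases I and II this is the required example.

In Case III, use $T\times\tilde S$ on $B\times[-2\epsilon,2\epsilon]\subset\ell^2\oplus\mathbb R$, starting from $(0,0)$. Since $\xi_n(T)=0$, we have $\xi_n(T\times\tilde S)=\xi_n(\tilde S)=\xi_n$. Since $\tilde S0=0$, the inequalities defining $H_n$ and $W_n$ do not involve the last coordinate. The method therefore generates $(x_n,0)$, and the nearest fixed point is $(p,0)$. In every case the error is at least $\eta_n=\frac13\sqrt c\,n^{-\sigma/2}$ for $n\ge m$. ∎

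**Remark 3.7** In Case II only finitely many of the segments $I_n$ are nonempty, so $T^{k+1}=T^k$ for all large $k$. Thus no rate of asymptotic regularity, however fast, improves the worst-case order of (2.4) beyond $n^{-1/2}$.
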